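# Agglomeration without increasing returns in a planar Pareto exchange economy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the spatial Pareto problem of Bacon, Carlier and Nazaret in the plane, under constant returns to scale. Suppose that transport costs are proportional to distance and that all locations share a Cobb-Douglas or CES utility. We prove that, for any number of goods and any endowments, every optimal allocation is supported on a set of zero area outside the supports of the endowments. The same holds for a general class of smooth homogeneous utilities with a generic location weight. There are smooth endowments for which every optimum is entirely singular. For every other positive power of the distance, integrable endowments give optima which are integrable in the interior of the region. The proof rests on a rigidity theorem for solutions of the eikonal equation which satisfy a relation on a set of positive measure.

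**Keywords:** spatial exchange economy, optimal transport, constant returns to scale, agglomeration, eikonal equation, webs of lines.

**MS Classification:** 49Q22, 91B72, 53A60.

## 1 Introduction

In the model of Bacon, Carlier and Nazaret [3], several goods are spread over a region and are reallocated so as to maximize total utility net of transport costs. Their main analytical result is that an integrable optimum exists when utility grows sublinearly. Their simulations, with Cobb-Douglas exponents summing to $0.98$, show trade creating peaks which the endowments do not have, in a way that depends on the transport cost. This raises a basic question of spatial economics: can efficient trade alone concentrate activity on a negligible part of the territory? The usual explanation for such concentration is increasing returns, see Fujita and Thisse [11].

We answer this question in the plane under constant returns, the borderline case excluded in [3]. Our main result, Theorem 6.1, contains the following statement.

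> *Let transport costs be proportional to distance, and let utility be a constant returns CES function, with any elasticity of substitution in $(0,\infty)$, which is the same at all locations. Then, for all endowments and at every optimum, no set of positive area imports all the goods. Outside the supports of the endowments, the support of the allocation has zero area.*

The theorem allows a location weight which is the exponential of a polynomial. For generic smooth weights, it covers all the utilities of section 2. As an illustration, spread roughly equal amounts of three goods smoothly over small discs at the vertices of an equilateral triangle. If the utility is symmetric and transport is cheap, the whole economy moves onto a compact null set near the centre (Corollary 6.4). The linear cost is the only power of the distance for which integrable endowments can produce such an interior concentration (Theorem 6.3).

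The mechanism is as follows. Where a good is imported, its price solves an eikonal equation. Where consumption takes place, constant returns force the prices to satisfy a break-even condition. A region importing all $N$ goods therefore carries $N+1$ equations for $N$ prices. This count does not settle the matter, since the system does have solutions for the Leontief utility and for specially chosen weights (Remark 6.5). Moreover, prices are only Lipschitz and the equations hold only on a measurable set. We first show that a solution on a set of positive area yields a formal power series solution. We then show that, in the CES case, such a solution has algebraic wavefronts, along which singularities arise that cannot cancel.

For a single plant and point sources, this is the location problem of Weber and Moses [13], and Sakashita [15] showed that substitution between inputs excludes intermediate locations on a line. Eikonal price fields combined with zero-profit conditions are central to the book of Beckmann and Puu [4]. The closest results in optimal transport concern barycenters, which correspond to goods consumed in fixed proportions. Barycenters of densities have densities for the quadratic cost by Agueh and Carlier [1], and for all powers $p>1$ by Brizzi, Friesecke and Ried [5]. Theorem 6.3 adapts their idea that sources depend in a Lipschitz way on destinations. For $p=1$, Carlier, Chenchene and Eichinger [7] showed that one-dimensional density bounds fail in higher dimensions.

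Our regularity argument develops the averaging method for functional equations, see Járai [12], and Christ [8] for related problems on measurable sets. The algebraic argument is inspired by Abel's elimination method and the converse of Abel's theorem, see Pereira and Pirio [14], and it uses Kähler differentials in the manner of Ax [2]. Web geometry, including the recent work [9], studies sums of functions which are constant along the leaves of foliations. Here the functions vary along the leaves, and the foliations are unknown.

Section 2 sets out the model and section 3 gives the optimality conditions. Section 4 contains the regularity argument and section 5 rules out formal solutions. The agglomeration theorem, its counterpart for other costs and examples are in section 6.

## 2 Assumptions and notations

The region $X\subset\mathbb R^2$ is compact and convex with nonempty interior. Lebesgue measure is denoted by $|\cdot|$, and "null" refers to it. The endowments of the $N\ge2$ goods are nonzero measures $\mu_i\in\mathcal M_+(X)$, and we set $\Sigma:=\bigcup_i\operatorname{spt}\mu_i$. Transport costs are
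$$c_i(x,y)=\lambda_i|x-y|^p,\qquad \lambda_i>0,\ p>0,$$
and $T_{c_i}(\mu_i,\nu_i)$ is the optimal transport cost, equal to $+\infty$ if the masses differ.

We describe preferences by the price $C(q)$ of one unit of utility when goods have prices $q$. We assume that
$$C:\mathbb R_+^N\to\mathbb R_+\text{ is continuous, concave and homogeneous of degree one},\tag{2.1}$$
that $C$ is smooth on $(0,\infty)^N$, where
$$\partial_iC(q)>0,\qquad D^2C(q)[h,h]<0\quad\text{for all }h\notin\mathbb Rq,\tag{2.2}$$
and that
$$C\text{ has no supergradient at a point }q\in\partial\mathbb R^N_+\text{ with }C(q)>0.\tag{2.3}$$
The utility of the bundle $\beta\in\mathbb R^N_+$ at location $x$ is $w(x)U(\beta)$, where $w$ is a smooth positive weight and
$$U(\beta):=\inf\{q\cdot\beta:\ C(q)\ge1\}.$$
In particular $q\cdot\beta\ge C(q)U(\beta)$ for all $q,\beta\in\mathbb R^N_+$.

**The CES case.** Let $\sigma\in(0,\infty)$ and let $a_i>0$ sum to one. The functions
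$$C(q)=\Big(\sum_i a_iq_i^{1-\sigma}\Big)^{\frac1{1-\sigma}},\qquad U(\beta)=\Big(\sum_i a_i^{\frac1\sigma}\beta_i^{\frac{\sigma-1}\sigma}\Big)^{\frac\sigma{\sigma-1}}\tag{2.4}$$
fit these assumptions. For $\sigma=1$ they are understood as the Cobb-Douglas functions $C(q)=\prod q_i^{a_i}$ and $U(\beta)=\prod(\beta_i/a_i)^{a_i}$. In all cases $\partial_iC(q)=a_i(C(q)/q_i)^\sigma$.

Given $\nu\in\mathcal M_+(X)^N$, write $\nu=\beta\rho$ with $\rho:=\sum_i\nu_i$, and set $\mathcal U(\nu):=\int_X wU(\beta)\,d\rho$. By homogeneity, any other dominating measure gives the same value. The Pareto problem is
$$\sup_{\nu\in\mathcal M_+(X)^N}\Big\{\mathcal U(\nu)-\sum_iT_{c_i}(\mu_i,\nu_i)\Big\}.\tag{2.5}$$
On integrable allocations, this is the criterion of [3].

## 3 Duality and optimality conditions

This section adapts the duality of [3] to constant returns. Let $\mathcal A$ be the convex set of continuous maps $\varphi:X\to\mathbb R_+^N$ with $C(\varphi)\ge w$, and consider
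$$\inf_{\varphi\in\mathcal A}\mathcal K(\varphi),\qquad \mathcal K(\varphi):=\sum_i\int_X\max_{y\in X}\{\varphi_i(y)-c_i(x,y)\}\,d\mu_i(x).\tag{3.1}$$

**Proposition 3.1.** *Problems (2.5) and (3.1) have solutions and the same value. If $p=1$, there is a solution of (3.1) for which each $\varphi_i$ is $\lambda_i$-Lipschitz.*

*Proof.* We first note that $\mathcal U(\nu)=\inf_{\varphi\in\mathcal A}\sum_i\int\varphi_i\,d\nu_i$. The inequality $\le$ is clear. Conversely, if $(q^k)$ is dense in $\{C\ge1\}$, then $\min_{k\le n}q^k\cdot\beta$ decreases to $U(\beta)$. It suffices to take $\varphi=w\sum_{k\le n}\chi_kq^k$, where the continuous partition of unity $(\chi_k)$ approximates in $L^1(\rho)$ a partition according to the minimizing index.

Thus $\mathcal U$ is weakly-$*$ upper semicontinuous, and (2.5) has a solution. The values agree by the minimax theorem [16], applied to $\sum_i\int(\varphi_i(y)-c_i(x,y))\,d\gamma_i$, where $\gamma_i$ ranges over the compact convex set of plans with first marginal $\mu_i$.

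Replacing $\varphi_i$ by its double $c_i$-transform increases it and leaves $\mathcal K$ unchanged. The new function has the modulus of continuity of $c_i$. Since $\mathcal K(\varphi)\ge\sum_i\int\varphi_i\,d\mu_i$, a minimizing sequence modified in this way is bounded, and Ascoli's theorem concludes. □

Let $\nu=\beta\rho$ and $\varphi$ be solutions, and let $\gamma_i$ be an optimal plan between $\mu_i$ and $\nu_i$. Equality of the values gives $wU(\beta)=\varphi\cdot\beta$ $\rho$-a.e., and
$$\varphi_i(z)-c_i(x,z)\le\varphi_i(y)-c_i(x,y)\qquad\text{for }(x,y)\in\operatorname{spt}\gamma_i,\ z\in X.\tag{3.2}$$
Define the set where good $i$ is imported, and the break-even set where all goods are imported:
$$E_i:=\{y:\ (x,y)\in\operatorname{spt}\gamma_i\text{ for some }x\ne y\},\qquad Y:=\{C(\varphi)=w\}\cap\bigcap_iE_i .$$

**Lemma 3.2.**

1. *At $\rho$-a.e. point where $\varphi\cdot\beta>0$, we have $C(\varphi)=w$ and $\beta=U(\beta)\nabla C(\varphi)\in(0,\infty)^N$.*
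2. *The measure $\min_i(\nu_i-\mu_i)^+$ is concentrated on $Y$.*
3. *If $A$ is a Borel set with $\mu_i(A)=0$ for all $i$, then $\rho(A\setminus Y)=0$.*

*Proof.* Where $\varphi\cdot\beta=wU(\beta)>0$, the inequalities $\varphi\cdot\beta\ge C(\varphi)U(\beta)\ge wU(\beta)$ are equalities. Hence $C(\varphi)=w$, and $\beta/U(\beta)$ is a supergradient of $C$ at $\varphi$. Assumptions (2.2) and (2.3) give the first claim.

Outside $E_i$ we have $\nu_i\le\mu_i$. On $E_i$ we have $\varphi_i>0$, by (3.2) with $z=x$. The measure in the second claim is thus concentrated on $\bigcap E_i$. It is dominated by $\rho$, and the first claim applies on that set.

Finally, at $\rho$-a.e. $y\in A$, the condition $\beta_i(y)>0$ implies $y\in E_i$. Some $\beta_i(y)$ is positive, so $\varphi\cdot\beta>0$ at $y$. By the first claim, all the $\beta_j(y)$ are positive and $y\in Y$. □

## 4 Regularity of prices on an importing region

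Throughout this section $\varphi_j:X\to\mathbb R_+$ is $\lambda_j$-Lipschitz. Let $Z(\varphi)$ be the $\sigma$-compact set of points $y\in X$ such that $C(\varphi(y))=w(y)$ and such that, for each $j$,
$$\varphi_j(y)-\varphi_j(x)=\lambda_j|y-x|\qquad\text{for some }x\in X\setminus\{y\}.\tag{4.1}$$
A *formal solution* at a point $z^0$ is a family of real formal power series $\hat\varphi_j$ in $z-z^0$, with positive constant terms, such that
$$|\nabla\hat\varphi_j|^2=\lambda_j^2\quad(j=1,\dots,N),\qquad C(\hat\varphi)=\hat w,\tag{4.2}$$
where $\hat w$ is the Taylor series of $w$. Our aim is to construct one when $|Z(\varphi)|>0$.

### 4.1 An averaging lemma

A *ruling* of an open set $D\subset\mathbb R^2$ is a pair $t\in C^1(D)$, $m\in C^1(\mathbb R)$ such that
$$z_2=t(z)+m(t(z))z_1,\qquad 1+m'(t(z))z_1>0\qquad\text{on }D.\tag{4.3}$$
Thus $t$ is a submersion whose level sets, the *leaves*, lie on lines of slope $M:=m\circ t$. Two rulings are *transverse* if their slopes differ at every point.

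**Lemma 4.1.** *Let $(t_i,m_i)$, $i\le n$, be pairwise transverse rulings of $D$, let $v_i:\mathbb R\to\mathbb R$ be continuous, and let $S\subset D$ have positive measure. Suppose that*
$$\sum_iH_i\big(z,v_i(t_i(z))\big)=0\qquad\text{for }z\in S,$$
*where $H_i$ is $C^1$ with $\partial_vH_i\neq0$ near each point $(z,v_i(t_i(z)))$, $z\in S$. Then there is a compact set $S'\subset S$ of positive measure such that each $v_i$ is Lipschitz on $t_i(S')$.*

*Proof.* Move a density point of $S$ to the origin, and let $u_i$ be the unit direction of the $i$-th leaf through it. Let $\varepsilon>0$ be small. After a large dilation and a $C^1$ relabelling of the leaves, we have the following on the disc $B_4$.

- $|B_4\setminus S|\le\varepsilon^2$.
- The leaf $\{t_i=t\}$ is parametrized by $P_i(s,t)=su_i+(t+sg_i(t))u_i^\perp$, where $g_i(0)=0$ and $|g_i'|\le\varepsilon$.
- The function $v_i\circ t_i$ takes values in a compact interval $V_i$. On $B_4\times V_i$, the function $H_i$ is bounded and Lipschitz, and $|\partial_vH_i|$ is bounded below.

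The last bounds do not depend on $\varepsilon$. Below, implied constants depend neither on $\varepsilon$ nor on $\delta$.

Fix $c>0$ with $2c\le1$ and $2c+|u_i\cdot u_j|\le1$ for $i\neq j$. The function $t_j$ is $O(\varepsilon)$-close in $C^1$ to $z\cdot u_j^\perp$. So, for $|s|\le c$, $|t|\le1$ and $j\ne i$,
$$|t_j(P_i(s,t))|\le1,\qquad|\partial_s\,t_j(P_i(s,t))|\gtrsim1.\tag{4.4}$$
Let $T_i$ be the set of $t\in[-1,1]$ for which $\{s\in[-c,c]:P_i(s,t)\notin S\}$ has length at most $\varepsilon$. By Fubini's theorem and Chebyshev's inequality, $|[-1,1]\setminus T_i|\lesssim\varepsilon$. For $\delta>0$, define the finite number
$$L:=\max_i\sup_{t,t'\in T_i}\frac{|v_i(t)-v_i(t')|}{|t-t'|+\delta}.$$
Let $\tilde v_i=v_i$ on $T_i$. Elsewhere on $[-1,1]$, let $\tilde v_i(t)$ be the projection onto $V_i$ of $\inf_{t'\in T_i}\{v_i(t')+L(|t-t'|+\delta)\}$. Then $|\tilde v_i(t)-\tilde v_i(t')|\le L(|t-t'|+\delta)$ for all $t,t'\in[-1,1]$.

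Fix $i$ and a smooth probability density $\chi$ supported in $(-c,c)$. Put
$$G_j(z):=H_j\big(z,\tilde v_j(t_j(z))\big),\qquad A_j(t):=\int\chi(s)\,G_j(P_i(s,t))\,ds.$$
Since $\partial_vH_i$ has constant sign,
$$|\tilde v_i(t)-\tilde v_i(t')|\lesssim|A_i(t)-A_i(t')|+|t-t'|.\tag{4.5}$$

For $j\ne i$, change variable to $\tau=t_j(P_i(s,t))$. The inverse $s(t,\tau)$ is found by intersecting two transverse straight lines, so it is a fixed smooth function of $(t,g_i(t),\tau,g_j(\tau))$. Hence both $s$ and $\partial_\tau s$ are bounded and Lipschitz in $t$, uniformly in $\tau$. From
$$A_j(t)=\int_{-1}^1\chi(s)\,H_j\big(P_i(s,t),\tilde v_j(\tau)\big)\,|\partial_\tau s|\,d\tau,\qquad s=s(t,\tau),$$
we obtain, without using any regularity of $\tilde v_j$,
$$|A_j(t)-A_j(t')|\lesssim|t-t'|\qquad(j\ne i).\tag{4.6}$$

Now let $t,t'\in T_i$ and $G:=\sum_jG_j$. The function $G$ vanishes at the points of $S$ where $t_j\in T_j$ for all $j$. By (4.4), it therefore vanishes at both $P_i(s,t)$ and $P_i(s,t')$, except for a set of $s$ of length $O(\varepsilon)$. For the exceptional $s$, the two values differ by $O((1+L)(|t-t'|+\delta))$. Hence
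$$\Big|\sum_j\big(A_j(t)-A_j(t')\big)\Big|\lesssim\varepsilon(1+L)(|t-t'|+\delta).$$
With (4.5) and (4.6), this gives $L\lesssim1+\varepsilon L$. For $\varepsilon$ small, $L$ is bounded independently of $\delta$, so $v_i$ is Lipschitz on $T_i$. The set $S\cap\bigcap_it_i^{-1}(T_i)$ covers $B_{1/2}$ up to measure $O(\varepsilon)$, and we take $S'$ inside it. □

### 4.2 From Lipschitz prices to power series

Call a function on a measurable set *tame* if, up to a null set, its domain is a countable union of measurable sets on each of which it agrees with a $C^1$ function. Lipschitz functions are tame [10, 3.1.16]. The gradient of a tame function is well defined a.e., vanishes a.e. on each level set, and obeys the chain rule under composition with $C^1$ functions on the left and $C^1$ submersions on the right.

**Proposition 4.2.** *If $|Z(\varphi)|>0$, there is a formal solution at some point of $X$.*

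*Proof.* **Step 1: rulings.** Fix $j$ and let $\psi=\varphi_j/\lambda_j$. Suppose that $\psi$ increases with slope one along two segments of length $2\varepsilon$, with midpoints $x,x'$ and directions $e,e'$. Then
$$|x-x'+\varepsilon(e+e')|+|x'-x+\varepsilon(e+e')|\ge4\varepsilon,$$
and the parallelogram identity gives the classical bound $\varepsilon|e-e'|\le|x-x'|$, see [6].

Each segment $[x,y]$ in (4.1) is crossed transversally, in its interior, by a horizontal or vertical line with rational offset. So the lines carrying these segments fall into countably many families of the form $\{(s,t+sm(t)):s\in\mathbb R\}$, $t\in T$, in suitable coordinates, with $m$ Lipschitz. The lines indexed by a null set of $t$ cover a null set. After further subdivision we may therefore assume that $m$ is $C^1$. The critical values of $(s,t)\mapsto(s,t+sm(t))$ form a null set, and near a regular point this map is a diffeomorphism. Finally, $\nabla\varphi_j(y)=\lambda_j(y-x)/|y-x|$ whenever the gradient exists.

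We do this for every $j$, split the resulting sets according to which gradients are parallel and with which signs, and localize at a density point. After a rigid motion, we obtain a set $S\subset Z(\varphi)$ of positive measure and pairwise transverse rulings $(t_i,m_i)$, $i\le n$, of a neighbourhood of $S$, such that
$$D\varphi=\sum_{i=1}^nh_i\otimes e_i\quad\text{on }S,\qquad e_i:=\frac{(1,M_i)}{\sqrt{1+M_i^2}}.\tag{4.7}$$
Here $h_i\in\mathbb R^N\setminus\{0\}$ is a constant vector. Its $j$-th entry is $\pm\lambda_j$ if $\nabla\varphi_j$ is parallel to $e_i$, and zero otherwise. All prices are positive on $S$, by (4.1).

**Step 2: a relation involving every ruling.** Differentiating $C(\varphi)=w$ gives $\sum_i(\nabla C(\varphi)\cdot h_i)e_i=\nabla w$ a.e. on $S$. Shrink $S$ so that each coefficient vanishes either everywhere or nowhere on it. If the $k$-th coefficient vanishes, differentiating it gives
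$$\sum_iD^2C(\varphi)[h_k,h_i]\,e_i=0.$$
In this case $h_k\notin\mathbb R\varphi$, because $\nabla C(\varphi)\cdot\varphi>0$. The $k$-th coefficient of the new relation is thus negative by (2.2). Adding generic constant multiples of these relations to the first one, we obtain smooth functions $b_i$ such that
$$\sum_ib_i(\varphi)e_i=\nabla w,\qquad b_i(\varphi)\ne0\ \text{ for all }i,\qquad\text{a.e. on }S.\tag{4.8}$$

**Step 3: bootstrap.** Let $T_i$ now be the set of labels of the $i$-th leaves which meet $S$ in positive length. Then $t_i\in T_i$ a.e. on $S$. We show by induction that all the successive derivatives $m_i^{(k)}$ exist and are tame on $T_i$. Let $k\ge1$ and assume this for orders less than $k$, so that $v_i:=m_i^{(k)}$ is defined and measurable.

Put $J_i:=(1+m_i'(t_i)z_1)^{-1}$. By (4.3), $\nabla t_i=J_i(-M_i,1)$, whence
$$\partial_2M_i=\frac{m_i'(t_i)}{1+m_i'(t_i)z_1},\qquad\partial_2^kM_i=J_i^{k+1}m_i^{(k)}(t_i)+\cdots\quad(k\ge2).$$
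The omitted terms involve only derivatives of $m_i$ of order less than $k$. Apply $\partial_2^k$ to the second component of (4.8), using (4.7). We get
$$\sum_i\frac{b_i(\varphi)}{(1+M_i^2)^{3/2}}\,\frac{v_i(t_i)}{1+v_i(t_i)z_1}=g\quad(k=1),\qquad\sum_i\frac{b_i(\varphi)J_i^{k+1}}{(1+M_i^2)^{3/2}}\,v_i(t_i)=g\quad(k\ge2),$$
where $g$ and the coefficients are tame, and the coefficients are nonzero a.e.

By Lusin's theorem, any subset of $S$ of positive measure has a further such subset on which the coefficients and $g$ agree with $C^1$ functions, and the $v_i$ with continuous ones. Lemma 4.1 applies there. By exhaustion, $S$ is covered up to a null set by countably many compact sets $S'$ such that $v_i$ is Lipschitz on $t_i(S')$. These images cover almost all of $T_i$, so $v_i$ is tame.

**Step 4: Taylor series.** The smooth functions of $z$, $\varphi$, the $J_i$ and finitely many $m_i^{(k)}(t_i)$ form an algebra of tame functions on $S$, which is stable under $\partial_1$ and $\partial_2$. We must check that these derivations commute, as this is not automatic on a measurable set.

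Their commutator obeys the chain rule. Applied to (4.3), it gives $J_i^{-1}[\partial_1,\partial_2]t_i=0$. It therefore kills $t_i$, all the $m_i^{(k)}(t_i)$, and $J_i$. It also kills $\varphi$, by (4.7) and because
$$\operatorname{curl}e_i=(1+M_i^2)^{-3/2}(\partial_1M_i+M_i\partial_2M_i)=0.$$
At a.e. $z^0\in S$, all the identities obtained by repeatedly differentiating $|\nabla\varphi_j|^2=\lambda_j^2$ and $C(\varphi)=w$ hold. They say that $\sum_\alpha\partial^\alpha\varphi(z^0)(z-z^0)^\alpha/\alpha!$ solves (4.2). □

## 5 Non-existence of formal solutions

### 5.1 The CES case

**Proposition 5.1.** *If $C$ is given by (2.4) and $w=e^Q$ for a polynomial $Q$, there is no formal solution.*

Suppose that there is one, say at the origin, and set $\psi_j:=\hat\varphi_j/\lambda_j$. Differentiating $C(\hat\varphi)=e^Q$ and merging equal series, we obtain
$$\sum_{j\ge1}\kappa_j\psi_j^{-\sigma}\nabla\psi_j=e^{(1-\sigma)Q}\nabla Q,\qquad|\nabla\psi_j|^2=1,\tag{5.1}$$
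with $\kappa_j>0$ and $\psi_j(0)>0$. In particular $\psi_j\ne\pm\psi_k$ for $j\ne k$. Rotate the axes so that $\partial_1\psi_j(0)\ne0$ for all $j$, and put
$$M_j:=\frac{\partial_2\psi_j}{\partial_1\psi_j},\quad t_j:=z_2-M_jz_1,\quad D_j:=\partial_1+M_j\partial_2,\quad\zeta_j=(\xi_j,\eta_j):=z-\psi_j\nabla\psi_j.$$
Geometrically, $D_j$ differentiates along the rays of $\psi_j$, and $\zeta_j$ is the point where the extended ray meets the wavefront $\{\psi_j=0\}$.

Let $F_0$ be the fraction field of $\mathbb R[[z_1,z_2]]$. Its field of constants is $\mathbb R$. An *extension* will mean a field $F\supset F_0$ with commuting derivations extending $\partial_1,\partial_2$. Define
$$K_j(F):=\{f\in F:D_jf=0\},\qquad L_j(F):=K_j(F)(z_1).$$
Since $D_jz_1=1$, the element $z_1$ is transcendental over $K_j(F)$. Thus $L_j(F)$ consists of the functions which are rational along the $j$-th rays.

We record some identities, dropping the index $j$. The eikonal equation shows that $M$, $t$ and the components of $\nabla\psi$ and $\zeta$ belong to $K$. Since $[D,\partial_2]=-(\partial_2M)\partial_2$, the formula $f':=\partial_2f/\partial_2t$ defines a derivation of $K$. We have
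$$\nabla f=\frac{f'}{1+M'z_1}(-M,1)\quad(f\in K),\qquad\psi=\frac{z_1-\xi}{\partial_1\psi}.\tag{5.2}$$
So $L$ contains $z_2$ and $\psi$, and is stable under $\partial_1,\partial_2$. From $\eta=t+M\xi$ and $\nabla\psi\cdot\partial_2\zeta=0$, we also get
$$\eta'-M\xi'=1+M'\xi,\qquad\xi'+M\eta'=0.\tag{5.3}$$

The main point is that the wavefronts are algebraic. The idea is that a transcendental wavefront could be deformed infinitesimally while another family of rays is held fixed. Such a deformation removes one term from (5.1) and makes another more singular.

**Lemma 5.2.** *For each $j$, the series $\xi_j$ and $\eta_j$ are algebraically dependent over $\mathbb R$.*

*Proof.* Suppose that $\xi=\xi_1$ and $\eta=\eta_1$ are algebraically independent. Symbols without an index refer to $j=1$. Then $\xi'\ne0$, and so $1+M'\xi\ne0$ by (5.3). Let $\mathcal O(F)\subset L_1(F)$ be the ring of rational functions of $z_1$ with no pole at $z_1=\xi$.

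Put $W_0:=e^{(1-\sigma)Q}$ and $W_j:=\psi_j^{-\sigma}$ for $j\geq1$. Let $I:=\{0\}\cup\{j\ge2:M_j=M_1\}$. For $j\in I\setminus\{0\}$, the series $\psi_j$ is $\pm\psi_1$ plus a nonzero constant, so it is a unit of $\mathcal O(F)$. Call a relation
$$\sum_{j\ge0}W_jR_j=0\tag{5.4}$$
in an extension $F$ *admissible* if

- $R_j\in L_j(F)$ for $j\ge1$, and $R_j\in\mathcal O(F)$ for $j\in I$;
- $R_1$ is nonzero, of order $-k\le0$ at $z_1=\xi$.

The first component of (5.1) is admissible. Given an admissible relation and an index $n\notin I\cup\{1\}$, we shall construct another one in which the $n$-th term is zero and all previously zero terms remain zero.

**Step 1: a derivation which fixes the $n$-th rays.** Let $\Omega$ be the space of Kähler differentials of $F$ over $L_n(F)$. Since $L_n(F)$ is stable under $\partial_1,\partial_2$, these act on $\Omega$ as commuting Lie derivatives: $\partial(a\,df)=(\partial a)\,df+a\,d(\partial f)$. The fraction field $\tilde F$ of the symmetric algebra of $\Omega$ over $F$ is therefore an extension. The derivation $d:F\to\tilde F$ commutes with $\partial_1,\partial_2$. It vanishes on $L_n(F)$, and in particular on $z_1,z_2$.

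For $f\in K_1(F)$, set $\delta f:=df-f'dt$. Applying $d$ to $D_1f=0$ gives $D_1(df)=-dM\,\partial_2f$, and hence $\delta f\in K_1(\tilde F)$. Applying $d$ to $z_2=t+Mz_1$ gives $(1+M'z_1)\,dt=-z_1\delta M$. Thus
$$df=\delta f-\frac{z_1f'\,\delta M}{1+M'z_1}.\tag{5.5}$$
It follows that $d$ maps $\mathcal O(F)$ into $\mathcal O(\tilde F)$. The same computation for any $j$ shows that $d$ maps $L_j(F)$ into $L_j(\tilde F)$.

**Step 2: this derivation moves the first wavefront.** Let $\omega$ be the value at $z_1=\xi$ of the rational function $d\xi\in\mathcal O(\tilde F)$. We have $\delta\eta=M\delta\xi+\xi\delta M$. Together with (5.3) and (5.5), this gives
$$(1+M'\xi)\,\omega=\eta'\delta\xi-\xi'\delta\eta=\eta'd\xi-\xi'd\eta.\tag{5.6}$$
We claim that $\omega\ne0$.

The derivation $D_n/((M_n-M)\partial_2t)$ kills $K_n(F)$ and agrees with $f\mapsto f'$ on $K_1(F)$. Any finite family of distinct monomials in $\xi,\eta$ is linearly independent over $\mathbb R$. Its Wronskian, computed in $K_1(F_0)$, is therefore nonzero, so the family is linearly independent over $K_n(F)$. Hence $\xi,\eta$ are algebraically independent over $K_n(F)$.

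There is consequently a derivation $V$ of $F$ which kills $K_n(F)$ and satisfies $V\xi=0$, $V\eta=1$. The derivation $V-(Vz_1)D_n$ kills $L_n(F)$, so it defines a linear form on $\Omega$. As $\eta'D_n\xi-\xi'D_n\eta=0$, this form takes the value $-\xi'\ne0$ on the right side of (5.6). The claim follows.

**Step 3: elimination.** The elements
$$b_0:=\frac{dW_0}{W_0},\qquad b_j:=\frac{dW_j}{W_j}+\sigma\frac{d\psi_j}{\psi_j}\quad(j\ge1)$$
are killed by $\partial_1$ and $\partial_2$, because $\partial(df/f)=d(\partial f/f)$. Applying $d-b_n$ to (5.4) gives $\sum_jW_j\tilde R_j=0$, where
$$\tilde R_j=dR_j+\Big(b_j-b_n-\sigma\frac{d\psi_j}{\psi_j}\Big)R_j$$
and the term in $\psi_j$ is omitted for $j=0$. By Step 1, $\tilde R_j\in L_j(\tilde F)$ for $j\ge1$, $\tilde R_j\in\mathcal O(\tilde F)$ for $j\in I$, and $\tilde R_n=0$. Moreover, by (5.2),
$$\frac{\tilde R_1}{R_1}\equiv\frac{(k+\sigma)\,\omega}{z_1-\xi}\pmod{\mathcal O(\tilde F)}.$$
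Since $k+\sigma>0$ and $\omega\neq0$, the order of $\tilde R_1$ is $-k-1$. The new relation is admissible, as required.

**Step 4: conclusion.** After finitely many eliminations, only indices in $I\cup\{1\}$ remain. Dividing by $W_1R_1$, we obtain an identity $1=u_1+\dots+u_r$. Here each $u_l$ is nonzero, and $\ell_l:=D_1u_l/u_l$ is an element of $L_1$ with a simple pole at $\xi$ whose residue is a positive real number.

Choose an identity with these properties and with $r$ minimal. Applying $D_1$ gives $\sum_l\ell_lu_l=0$, so
$$1=\sum_{l<r}(1-\ell_l/\ell_r)\,u_l.$$
The factors $1-\ell_l/\ell_r$ belong to $\mathcal O$. Hence the nonzero terms again have the stated properties, which contradicts minimality. □

*Proof of Proposition 5.1.* We first check that each $\psi=\psi_j$ is algebraic over $\mathbb R(z)$. We have $\psi^2=|z-\zeta|^2$, so this is clear if $\zeta$ is constant. Otherwise, let $P$ be a nonzero polynomial of minimal degree with $P(\zeta)=0$. The nonzero vectors $\nabla P(\zeta)$ and $\nabla\psi$ are both orthogonal to $\zeta'\ne0$, so $M\in\mathbb R(\xi,\eta)$. The field $\mathbb R(\xi,\eta,z_1)$ has transcendence degree at most two and contains $z_2=\eta+M(z_1-\xi)$. It is thus algebraic over $\mathbb R(z)$, and so is $\psi$. In particular, all the series $\psi_j$ converge.

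Suppose that some $\zeta_j$, say $\zeta_1$, is not constant. An open set of rays of $\psi_1$ can then be parametrized as $\Phi(r,\tau)=\zeta_1(\tau)+re(\tau)$, where $\tau$ is arclength on an analytic curve, $e$ is its unit normal and $\psi_1\circ\Phi=r$. Extend $\Phi$ holomorphically to all $r\in\mathbb C$ and to $\tau$ in a small disc. The germs $f_j:=\psi_j\circ\Phi$ satisfy
$$(\partial_rf_j)^2+\frac{(\partial_\tau f_j)^2}{(1+h(\tau)r)^2}=1,\qquad\sum_j\kappa_jf_j^{-\sigma}\partial_rf_j=G(r,\tau),\tag{5.7}$$
where $h$ is holomorphic and $G$ is holomorphic on the whole domain of $\Phi$.

Consider the leading coefficients, constant coefficients and discriminants of the minimal polynomials of the $\psi_j$, taken with coefficients in $\mathbb R[z]$. Their product, composed with $\Phi$, is a nonzero polynomial in $r$ with coefficients holomorphic in $\tau$. For generic $\tau_0$, it has finitely many zeros on $\mathbb C\times\{\tau_0\}$, and its zeros near $(0,\tau_0)$ lie in $\{r=0\}$. We can therefore continue the $f_j$ and (5.7) along a path to $\{0<|r|<\varepsilon,\ |\tau-\tau_0|<\varepsilon\}$. There each $f_j$ has a convergent Puiseux expansion in $r$, with coefficients holomorphic in $\tau$ and finitely many negative exponents.

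Let $\gamma$ be the smallest nonzero exponent in $f_j$, if there is one. If $\gamma<1$, the term of order $r^{2\gamma-2}$ in the first equation of (5.7) cannot cancel. Hence $f_j=f_j(0,\tau)+O(r)$, and $\partial_rf_j$ is bounded near $r=0$.

If $f_j(0,\cdot)\equiv0$, the same equation shows that the expansion starts with $\pm r$. A next term, of order $r^{\gamma'}$, would leave an uncancelled term of order $r^{\gamma'-1}$. So $f_j=\pm r$, which forces $j=1$.

We may thus fix $\tau$ with $f_j(0,\tau)\ne0$ for all $j\ne1$. As $r\downarrow0$, every term of the second equation in (5.7) stays bounded except $\kappa_1r^{-\sigma}$. This is a contradiction.

It remains to treat the case where all the $\zeta_j$ are constant. They are then distinct points of $\mathbb R^2$, and $\psi_j=|z-\zeta_j|$. By analyticity, (5.1) holds on the complement of these points. Exactly one of its terms is unbounded near $\zeta_1$, which is again a contradiction. □

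### 5.2 General utilities and generic weights

**Proposition 5.3.** *Let $C$ satisfy (2.1)-(2.3), and let $w_0$ be smooth and positive. For Lebesgue-a.e. polynomial $Q$ of degree at most $2N$, there is no formal solution for the weight $w=w_0e^Q$ at any point of $X$.*

*Proof.* Let $k=2N$. The $k$-jet of a formal solution of $|\nabla\hat\varphi_j|^2=\lambda_j^2$ is a smooth function of $k+1$ parameters. These are its value, the direction of its gradient, and its derivatives of orders $2,\dots,k$ in the orthogonal direction. If (4.2) holds at $z^0$, then $Q$ is the Taylor polynomial of degree $k$ of $\log(C(\hat\varphi)/w_0)$ at $z^0$. So $Q$ lies in the image of a smooth map defined on a manifold of dimension $N(k+1)+2$. The space of polynomials has dimension $(N+1)(k+1)$, which is larger, so this image is null. □

## 6 An agglomeration theorem

### 6.1 Linear transport costs

**Theorem 6.1.** *Let $X\subset\mathbb R^2$ be as in section 2 and let $p=1$. Assume one of the following.*

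*(a) The utility is the CES or Cobb-Douglas function (2.4), and $\log w$ is a polynomial, for instance a constant.*

*(b) $C$ satisfies (2.1)-(2.3) and $w=w_0e^Q$, where $w_0$ is smooth and positive and $Q$ is a polynomial of degree at most $2N$ outside a null set which depends only on $C$, $w_0$ and $\lambda$.*

*Then, for arbitrary endowments, there is a set $Z$ of zero area, with $\Sigma\cup Z$ compact, such that every solution $\nu$ of (2.5) satisfies*
$$\operatorname{spt}\nu_i\subset\Sigma\cup Z\quad\text{for all }i,\qquad\min_i(\nu_i-\mu_i)^+\text{ is concentrated on }Z.$$

*Proof.* Fix a solution $\varphi$ of (3.1) with $\lambda_i$-Lipschitz components. Let $Z\subset Z(\varphi)$ be the set obtained by requiring $x\in\operatorname{spt}\mu_j$ in (4.1). It is null by Propositions 4.2, 5.1 and 5.3. Any limit of points of $Z$ which is not in $\Sigma$ belongs to $Z$, so $\Sigma\cup Z$ is compact.

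For any optimum and any optimal plans, (3.2) with $z=x$ and the Lipschitz bound give $Y\subset Z$. Both conclusions now follow from Lemma 3.2, with $A=X\setminus\Sigma$. □

The theorem also describes the optimizers of [3] as returns approach constancy. Suppose that the endowments are integrable and let $\theta\in(0,1)$. By [3, Proposition 3.1], the functional $\int_XwU(\beta)^\theta dx-\sum_iT_{c_i}(\mu_i,\beta_i\,dx)$ has a maximizer $\beta^\theta\in L^1(X)^N$.

**Corollary 6.2.** *Under the assumptions of Theorem 6.1, with integrable endowments, $\int_A\beta_i^\theta\,dx\to0$ as $\theta\uparrow1$ for every $i$ and every compact set $A\subset X\setminus(\Sigma\cup Z)$.*

*Proof.* Average a solution of (2.5) over the cells of a fine partition of $X$ into sets of positive area. By Jensen's inequality and the continuity of $w$, this gives a bounded density which is almost optimal for (2.5). Using it as a competitor shows that the lower limit of the optimal values as $\theta\uparrow1$ is at least the value of (2.5). On the other hand, $U^\theta\le\theta U+1-\theta$. By upper semicontinuity, every weak-$*$ cluster point of $\beta^\theta dx$ therefore solves (2.5), and Theorem 6.1 applies to it. □

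### 6.2 Other powers of the distance

**Theorem 6.3.** *Assume (2.1)-(2.3), and let $p>0$, $p\ne1$. If all the endowments are absolutely continuous, every solution of (2.5) is absolutely continuous in the interior of $X$.*

*Proof.* Let $Y_\varepsilon$ be the set of $y\in Y$ at distance at least $\varepsilon$ from $\partial X$ such that, for each $i$, there is $(x_i,y)\in\operatorname{spt}\gamma_i$ with $|x_i-y|\ge\varepsilon$. On $Y_\varepsilon$ we have $\varphi_i\ge\lambda_i\varepsilon^p$, so the $\partial_iC(\varphi)$ are bounded above and away from zero.

Put $g_i:=\nabla_yc_i(x_i,y)$. For $|h|\le\varepsilon/2$, condition (3.2) and the concavity of $C$ give
$$\varphi_i(y+h)-\varphi_i(y)\le g_i\cdot h+O(|h|^2),$$
$$\sum_i\partial_iC(\varphi(y))\big(\varphi_i(y+h)-\varphi_i(y)\big)\ge w(y+h)-w(y).$$
These inequalities imply $\sum_i\partial_iC(\varphi(y))g_i=\nabla w(y)$. They then imply
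$$\varphi_i(y+h)=\varphi_i(y)+g_i\cdot h+O(|h|^2),$$
uniformly on $Y_\varepsilon$. Comparing the expansions at two nearby points $y,y'$ on a ball of radius $|y-y'|$ shows that $g_i=\nabla\varphi_i$ is Lipschitz on $Y_\varepsilon$.

By (3.2), any $(x,y)\in\operatorname{spt}\gamma_i$ with $y\in Y_\varepsilon$ and $x\ne y$ satisfies $\nabla_yc_i(x,y)=\nabla\varphi_i(y)$. Since $p\ne1$, the map $h\mapsto|h|^{p-2}h$ is a diffeomorphism of $\mathbb R^2\setminus\{0\}$. So $x=\Theta_i(y)$ for a Lipschitz map $\Theta_i$ on $Y_\varepsilon$. If $A$ is a null Borel subset of the interior of $X$, then
$$\nu_i(A\cap Y_\varepsilon)\le\mu_i(A)+\mu_i\big(\Theta_i(A\cap Y_\varepsilon)\big)=0.$$
Letting $\varepsilon\to0$ and using Lemma 3.2 gives $\nu_i(A)=0$. □

### 6.3 Examples

Let $X$ be the closed disc of radius $2$ centred at the origin, and let $x_1,x_2,x_3$ be unit vectors with sum zero. Take $N=3$, $p=1$ and $\lambda_i=\lambda<1/2$.

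**Corollary 6.4.** *Let $w=1$, and let $U$ be given by (2.4) with $a_i=1/3$. For every sufficiently small $\lambda$ there is $\varepsilon>0$ with the following property. If $\operatorname{spt}\mu_i\subset B(x_i,\varepsilon)$ and $|\mu_i(X)-1|<\varepsilon$ for all $i$, then every optimal allocation is supported on a compact set of zero area. In particular, no integrable optimum exists, even if the endowments are smooth.*

*Proof.* Set $\varphi_i^0(y):=1+\lambda(|y-x_i|-1)$. The convex function $\frac13\sum_i(|y-x_i|-1)$ has value $0$, gradient $0$ and Hessian $\frac12\mathrm{Id}$ at the origin. It is therefore at least $c|y|^2$ on $X$, for some $c>0$. For small $\lambda$, it follows that
$$C(\varphi^0(y))\ge1+c\lambda|y|^2-O(\lambda^2|y|^2)>1\qquad(y\ne0).$$
For the endowments $\delta_{x_i}$, the allocation $\nu_i=\delta_0$ and the prices $\varphi^0$ both give the value $3-3\lambda$, so they are optimal. By Lemma 3.2 and (3.2), any optimal $\lambda$-Lipschitz prices $\varphi$ for these endowments satisfy $\varphi_i(0)=1$ and $\varphi_i(x_i)=1-\lambda$. In particular $\varphi_i\ge1-2\lambda>0$ on $X$.

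Now consider endowments $\mu^n$ as in the statement with $\varepsilon_n\to0$, optima $\nu^n$, and optimal $\lambda$-Lipschitz prices $\varphi^n$. Comparison with $\varphi^0$ shows that, along a subsequence, $\varphi^n$ converges uniformly to such a $\varphi$. Hence $\varphi^n>0$ for large $n$. By Lemma 3.2, the $\nu_i^n$ then have a common support, on which $C(\varphi^n)=1$.

Let points $y_n$ of this support converge to $y$. For each $i$, there is $x\in\operatorname{spt}\mu_i^n$ with $\varphi_i^n(y_n)=\varphi_i^n(x)+\lambda|y_n-x|$. In the limit, $\varphi(y)=\varphi^0(y)$ and $C(\varphi^0(y))=1$, so $y=0$. For small $\varepsilon$, the support of every optimum is therefore disjoint from $\Sigma$, and Theorem 6.1 concludes. □

*Remark 6.5.* Theorem 6.1 needs both substitutability and some restriction on the weight. Let $\varphi_i(y)=1-\lambda x_i\cdot y$, and choose $w=C(\varphi)$ on $X$. Let $\nu_i$ have density $\partial_iC(\varphi)$ on $B(0,1/4)$, and let $\mu_i$ be its translate by $x_i$. Then $\nu$ and $\varphi$ give the same value in (2.5) and (3.1). So $\nu$ is an absolutely continuous optimum supported away from $\Sigma$. In the Leontief case $\sigma=0$, where $C(q)=(q_1+q_2+q_3)/3$, this weight is constant. That case is the example of translated measures in [7].

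*Remark 6.6.* Propositions 4.2 and 5.1 have a purely geometric consequence. For nonempty closed sets $A_j\subset\mathbb R^2$ and exponents $a_j>0$, every positive level set of $\prod_j\operatorname{dist}(\cdot,A_j)^{a_j}$ has zero area. The analogue for sums is false, since the sum of the distances to the sides of an equilateral triangle is constant inside it.

*Remark 6.7.* If some good, such as land, is available everywhere, then $\Sigma=X$ and only the second conclusion of Theorem 6.1 carries information. Our proof gives no bound below two for the Hausdorff dimension of $Z$. It is also specific to the plane, because Lemma 4.1 uses the fact that non-parallel lines meet.
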